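\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pmax}{\widehat{P}}

\title{The price of unknown reliability in belief merging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Each of $m$ sources answers a list of questions, which are arbitrary formulae. Answers are wrong independently, with a probability that depends only on the source, is at most one half and is unknown. Not knowing these probabilities has a bounded price, whatever the questions and the integrity constraints are. For every $\eta\in(0,1)$, an ordering of the models is built without reliability information. Its first $KL$ models contain the true one with at least the probability of the best $L$ models chosen knowing the reliability, minus $\eta$. The factor $K=(32m^2/\eta)^{14m}$ does not depend on $L$, on the number of variables or on the number of questions; it is necessarily exponential in $m$. If $m$ is fixed and known reliability identifies the true model with probability tending to one, then $2^m$ models suffice, one for each set of sources that may be completely right. A single model suffices if, in addition, the expected number of mistakes of every source tends to infinity. Merging with a bounded number of fixed weight vectors does not achieve this, and neither does merging with all weight vectors.
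\end{abstract}

\section{Introduction}

Weighted merging needs the reliability of the sources, which is seldom available. Liberatore~\cite{libe-21} argued that equal weights are no substitute for it, and proposed two alternatives. The first is to keep every model that is the best for some weights. The second is to let each source in turn be completely right.

Both are answers to the question of what may be concluded without knowing the reliability. They leave open how much is lost by not knowing it. The formulae themselves say something about their sources, and neither alternative uses this information.

An example shows what is left unused. Two sources provide one hundred formulae each. The integrity constraints allow three scenarios.

\begin{center}
\begin{tabular}{cccc}
scenario & false formulae of & false formulae of & likelihood under the most\\
 & the first source & the second source & favorable reliability\\
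\hline
$A$ & 2 & 48 & about $2^{-114}$\\
$B$ & 22 & 22 & about $2^{-152}$\\
$C$ & 40 & 10 & about $2^{-144}$
\end{tabular}
\end{center}

Equal weights select $B$. Arbitrary weights select all three scenarios. The last column lets each scenario choose the probabilities of mistake that suit it best, assuming independent mistakes. Even then, $A$ explains what the sources said a billion times better than the others.

Can this kind of reasoning always replace the missing information?

It is circular: the reliability is estimated from the scenario, and the scenario is evaluated by the reliability. With exponentially many scenarios, many of them may each come with a convincing estimate of their own. The usual ways out rely on structure. Either several sources answer the same questions, so that their agreement reveals their reliability~\cite{dawi-sken-79,gao-etal-16}, or the scenarios are generated at random~\cite{gopp-75,fede-lapi-98}. Belief merging has no such structure, since formulae and constraints are given and arbitrary.

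A way that always works is to try a fine grid of reliabilities. A source that provides $n$ formulae has about $\sqrt n$ statistically distinguishable reliabilities. With $m$ sources the result grows by a factor of about $n^{m/2}$, the usual cost of $m$ unknown parameters~\cite{riss-84}.

This article proves that the dependence on $n$ can be removed altogether. The assumption on the sources is that their mistakes are independent, with one probability of at most $1/2$ for each source. Nothing is assumed on the formulae or on the constraints. The results are:

\begin{itemize}
\item however few models the truth can be narrowed to with known reliability, it can be narrowed to $K$ times as many with unknown reliability; the probability of success decreases by at most $\eta$, and $K$ depends only on $m$ and $\eta$ (Theorem~\ref{price});

\item if known reliability identifies the true model with small error, the only information that is missing is which sources made no mistake at all; at most $2^m$ models are left, and only one if every source is very likely to make some mistake (Theorem~\ref{winner} and Corollary~\ref{single});

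\item the factor $K$ is necessarily exponential in $m$; the number $2^m$ is optimal when the models may have different prior probabilities; for operators that keep one model for each set of faultless sources, the error bounds are optimal up to constants in the exponent (Theorems~\ref{lower-uniform}--\ref{lower-rate});

\item already with two sources, there are cases where the true model is identifiable without knowing the reliability, yet any bounded number of fixed weight vectors may miss it and merging with all weight vectors returns arbitrarily many models (Theorem~\ref{weights}).
\end{itemize}

The next two sections give the definitions and the basic tools. The four that follow prove the results in this order. The last compares them with earlier work.

\section{Sources that make mistakes}

The setting is that of sources providing multiple formulae~\cite[Section~9]{libe-21}, with a true model added as in the epistemic view of merging~\cite{ever-etal-10,ever-etal-20}.

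\begin{definition}
An instance comprises a consistent formula $\mu$ over a finite alphabet, a positive probability distribution $\rho$ over its models, and for each source $i=1,\ldots,m$ a list of $n_i\geq1$ formulae, called its questions. A profile is a vector $p\in[0,1/2]^m$.
\end{definition}

From now on, ``model'' means model of $\mu$. The prior $\rho$ is uniform in ordinary belief merging; allowing others does not complicate the proofs. Questions may be repeated or logically related, and different sources need not share any.

The true model $I$ is drawn according to $\rho$. For each of its questions, source $i$ provides either the question or its negation. It provides the one that is false in $I$ with probability $p_i$, independently of everything else; this is a {\em mistake}. The list of all provided formulae is $Y$. The number of formulae of source $i$ that are false in a model $J$ is $d_i(J)$, and $d(J)=[d_1(J),\ldots,d_m(J)]$. With the convention $0^0=1$, the probability that $J$ is true and $Y$ is provided is
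\[
P_p(J,Y)=\rho(J)\prod_{i} p_i^{d_i(J)}(1-p_i)^{n_i-d_i(J)} .
\]
The probability of $Y$ is $P_p(Y)=\sum_J P_p(J,Y)$. The probability of an event about $(I,Y)$ is denoted by $\Pr_p$.

Merging with weights $W$ selects the models that minimize $W\cdot d(J)$. This is the weighted sum of the drastic distances from the provided formulae~\cite{koni-etal-04,libe-21}. If the questions of a source are distinct variables, $d_i(J)$ is also the Hamming distance of $J$ from the conjunction of its answers. Merging with a set of weight vectors is the union of the results for each. The set of all vectors of positive integers is $W_\exists$.

An operator maps $Y$ to a set of models, and may depend on the instance. It is {\em informed} if it may also depend on $p$, and {\em blind} otherwise.

Let the models be sorted by decreasing $P_p(J,Y)$, with ties broken by a fixed order. The position of $J$ is $\rank_p(J,Y)$. Among all informed operators that return at most $L$ models, the one that returns the first $L$ is the most likely to include $I$. If $\rho$ is uniform and $0<p_i<1/2$ for all $i$, this is the order of weighted merging with the classical weights $w_i=\ln((1-p_i)/p_i)$~\cite{nitz-paro-82}.

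The proofs rely on the effect of adding mistakes.

\begin{lemma}
\label{adding}
Let $Y'$ be obtained from $Y$ by negating $k$ formulae of source $j$ that are true in $I$. For every profile $q$ and model $J$,
\[
P_q(J,Y')\geq \left(\frac{q_j}{1-q_j}\right)^{k}P_q(J,Y),
\]
with equality for $J=I$. If $p_j>0$ and $P_p(I,Y)>0$, then $\rank_p(I,Y')\geq\rank_p(I,Y)$.
\end{lemma}

\begin{proof}
The distance $d_j(I)$ increases by exactly $k$, and $d_j(J)$ by at most $k$. The first claim follows from $q_j\leq1-q_j$. For $q=p$ it shows that $P_p(J,\cdot)/P_p(I,\cdot)$ does not decrease. Every model that precedes $I$ on $Y$ therefore precedes it on $Y'$.
\end{proof}

\section{Levels}

The number of mistakes of a source fluctuates by about its square root. The natural unit of reliability is therefore a step of one in the square root of this number.

\begin{definition}
A level is a vector of integers $\alpha$ with $0\leq\alpha_i\leq\lceil\sqrt{n_i/2}\,\rceil$. Its profile is $q^\alpha_i=\min(\alpha_i^2/n_i,1/2)$. The level of a profile $x$ is given by $\alpha_i=\lceil\sqrt{n_ix_i}\,\rceil$.
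\end{definition}

As a subscript, $\alpha$ stands for $q^\alpha$. By definition,
\begin{equation}
\label{between}
(\alpha_i-1)^2< n_iq^\alpha_i\leq\alpha_i^2 \qquad\mbox{if }\alpha_i\geq1 .
\end{equation}

Let $\Pmax(J,Y)=\max_x P_x(J,Y)$, where $x$ ranges over the profiles. The maximum is attained at $x_i=\min(d_i(J)/n_i,1/2)$. The level of this profile is called the level of $J$. Its $i$-th element is zero exactly when $J$ satisfies all formulae of source $i$.

Rounding a profile to its level costs a constant factor for each source. The proof uses the divergence $\KL(x,q)=x\ln\frac xq+(1-x)\ln\frac{1-x}{1-q}$, which obeys the standard inequalities
\begin{equation}
\label{divergence}
(\sqrt x-\sqrt q)^2\leq\KL(x,q)\leq\frac{(x-q)^2}{q(1-q)} .
\end{equation}

\begin{lemma}
\label{rounding}
If $\alpha$ is the level of a profile $x$, the expectation of $P_x(I,Y)/P_\alpha(I,Y)$ under $\Pr_x$ is at most $e^{8m}$. If $\alpha$ is the level of a model $J$, then $\Pmax(J,Y)\leq e^{8m}P_\alpha(J,Y)$.
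\end{lemma}

\begin{proof}
For the second claim, let $x$ be the maximizing profile. Both the expectation and the ratio $\Pmax/P_\alpha$ are products over the sources. A source with $\alpha_i=0$ contributes $1$. For any other, let $n=n_i$ and $q=q_i^\alpha$. Since $0\leq\sqrt{nq}-\sqrt{nx_i}\leq1$, it holds $0\leq n(q-x_i)\leq2\sqrt{nq}$. Therefore,
\[
\chi=\frac{(x_i-q)^2}{q(1-q)}\leq\frac 8n .
\]
The contribution to the expectation is $(1+\chi)^n\leq e^8$. The contribution to the ratio is $e^{n\KL(x_i,q)}\leq e^8$ if $d_i(J)\leq n/2$, and is $1$ otherwise.
\end{proof}

How much a level exceeds another is measured by
\[
u(\alpha,\beta)=\prod_i\bigl(1+\max(\alpha_i-\beta_i,0)\bigr)^2 .
\]
The sum of $(1+|k|)^{-2}$ over all integers $k$ is less than $3$. As a result, for every $\alpha$,
\begin{equation}
\label{summable}
\sum_\beta\frac1{u(\alpha,\beta)\,u(\beta,\alpha)}\leq3^m .
\end{equation}
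Bernoulli's inequality is used in the form
\begin{equation}
\label{bernoulli}
(1+y/a)^a\geq(1+y/b)^b\qquad\mbox{for } a\geq b>0,\ y\geq0 .
\end{equation}

\section{A bounded price}

A blind ordering of the models is now defined and compared with the informed one. The argument has three parts:

\begin{itemize}
\item each model is given a score, and the sum of all scores is bounded;
\item a few further mistakes rarely move the true model out of the first $L$ positions of the informed ordering;
\item a true model that withstands these mistakes very likely has a large score, so that few models score as much.
\end{itemize}

The last step is what breaks the circularity. A further mistake harms the true explanation more than it harms any explanation that already considers the source less reliable. If the truth is still competitive after the mistakes, it was far ahead of such explanations before them.

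Given $\eta\in(0,1)$, let $M=\lceil7m/\eta\rceil$ and $H=4mM$. Note that $32\leq H\leq32m^2/\eta$. Two levels $\alpha$ and $\beta$ are {\em similar} if, for every $i$, either $\alpha_i=\beta_i$ or both are at least $H$. This is an equivalence relation.

\begin{definition}
The score of a model $J$ is
\[
\score(J,Y)=\sum_{\alpha\,:\,P_\alpha(Y)>0}\frac{P_\alpha(J,Y)}{N_\alpha(Y)},
\qquad\mbox{where}\qquad
N_\alpha(Y)=\max_{\beta\ \mathrm{similar\ to}\ \alpha}P_\beta(Y)\,\frac{u(\beta,\alpha)^3}{u(\alpha,\beta)} .
\]
The number of models whose score is at least that of $J$ is $\rank_*(J,Y)$.
\end{definition}

The score is well defined because $N_\alpha(Y)\geq P_\alpha(Y)$. It involves neither $p$ nor $L$.

\begin{lemma}
\label{total}
For every $Y$, the sum of the scores of all models is at most $(H+3)^m$.
\end{lemma}

\begin{proof}
The sum is $\sum_\alpha r_\alpha$, where $r_\alpha=P_\alpha(Y)/N_\alpha(Y)$ and $\alpha$ ranges over the levels with $P_\alpha(Y)>0$. If two such levels $\alpha$ and $\beta$ are similar, each occurs in the maximum of the other. Therefore,
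\[
r_\alpha r_\beta\leq
\frac{u(\alpha,\beta)}{u(\beta,\alpha)^3}\cdot\frac{u(\beta,\alpha)}{u(\alpha,\beta)^3}
=\frac1{\bigl(u(\alpha,\beta)\,u(\beta,\alpha)\bigr)^2}.
\]
Let $\beta$ have the largest $r_\beta$ in a similarity class. Every $\alpha$ in the class satisfies $r_\alpha\leq\sqrt{r_\alpha r_\beta}\leq\prod_i(1+|\alpha_i-\beta_i|)^{-2}$. If $h$ elements of $\beta$ are at least $H$, the others are constant in the class, and the sum over the class is at most $3^h$. There are at most $\binom mhH^{m-h}$ such classes. The total is at most $\sum_h\binom mhH^{m-h}3^h=(H+3)^m$.
\end{proof}

The next lemma tells how many mistakes can be added without being noticed.

\begin{lemma}
\label{shift}
Let $p_j>0$. Let $Y'$ be obtained from $Y$ by negating $k$ formulae chosen uniformly among those of source $j$ that are true in $I$. If there are fewer than $k$, the pair $(I,Y')$ is taken to belong to no event. For every event $A$,
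\[
\bigl|\Pr\nolimits_p[(I,Y')\in A]-\Pr\nolimits_p[(I,Y)\in A]\bigr|\leq k/\sqrt{n_jp_j}.
\]
\end{lemma}

\begin{proof}
Let $X$ be the binomial number of mistakes of source $j$ in $Y$. Given their number, the mistakes of this source are uniformly placed both in $Y$ and in $Y'$, independently of $I$ and of the other sources. The difference is therefore at most the total variation distance of $X+k$ from $X$. This is at most $k$ times the distance of $X+1$ from $X$, which equals $\max_d\Pr[X=d]$ because the binomial distribution is unimodal.

Let $V=n_jp_j(1-p_j)$. For $|\theta|\leq\pi$, the characteristic function of $X$ has modulus $(1-4p_j(1-p_j)\sin^2(\theta/2))^{n_j/2}\leq e^{-2V\theta^2/\pi^2}$. Fourier inversion gives $\Pr[X=d]\leq\sqrt{\pi/(8V)}\leq1/\sqrt{n_jp_j}$.
\end{proof}

\begin{theorem}
\label{price}
Let $\eta\in(0,1)$ and $K=(32m^2/\eta)^{14m}$. For every instance with $m$ sources, every profile $p$ and every integer $L\geq1$,
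\[
\Pr\nolimits_p[\rank_*(I,Y)\leq KL]\ \geq\ \Pr\nolimits_p[\rank_p(I,Y)\leq L]-\eta .
\]
\end{theorem}

\begin{proof}
Let $s$ be the level of $p$, and
\[
R(Y)=3^{-m}\sum_\beta\frac{P_\beta(Y)}{u(s,\beta)\,u(\beta,s)} .
\]
By (\ref{summable}), $\sum_YR(Y)\leq1$. Let $E$ be the event $\rank_p(I,Y)\leq L$. Let $B$ be the part of $E$ where $P_p(I,Y)<R(Y)/(ML)$. Since $E$ contains at most $L$ models for each $Y$, it holds $\Pr_p[B]\leq1/M$.

\medskip\noindent{\em Adding mistakes.}
For each source $j$ with $s_j\geq H$, let $Y^j$ be obtained from $Y$ as in Lemma~\ref{shift}, with $k_j=\lceil s_j/M\rceil$ negations. Since $s_j\geq4M$, it holds $k_j\leq5s_j/(4M)$ and $\sqrt{n_jp_j}\geq s_j-1\geq3s_j/4$. The bound of the lemma is therefore at most $2/M$.

By Lemma~\ref{adding}, $(I,Y^j)\in E$ implies $(I,Y)\in E$. The probability that $(I,Y)\in E$ and $(I,Y^j)\notin E$ is thus the difference of the two probabilities, at most $2/M$. The probability that $(I,Y^j)\in B$ is at most $3/M$. By Lemma~\ref{rounding} and Markov's inequality, $P_p(I,Y)>Me^{8m}P_s(I,Y)$ has probability at most $1/M$.

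As a result, the following all hold with probability at least $\Pr_p[E]-(5m+2)/M\geq\Pr_p[E]-\eta$:
\begin{enumerate}
\item $P_p(I,Y)\geq R(Y)/(ML)$;
\item $P_p(I,Y^j)\geq R(Y^j)/(ML)$ for every $j$ with $s_j\geq H$;
\item $0<P_p(I,Y)\leq Me^{8m}P_s(I,Y)$.
\end{enumerate}
They are now shown to imply $\rank_*(I,Y)\leq KL$.

\medskip\noindent{\em The advantage of the truth.}
The claim is that every $\beta$ similar to $s$ satisfies
\begin{equation}
\label{advantage}
P_p(I,Y)\geq\frac{P_\beta(Y)}{ML\,(3H^8)^m}\cdot\frac{u(\beta,s)^3}{u(s,\beta)} .
\end{equation}
If $\beta_i\leq s_i$ for all $i$, then $u(\beta,s)=1$ and the claim follows from the first condition. Otherwise, let $j$ maximize $z=\beta_j-s_j$, so that $z\geq1$. Similarity implies $s_j\geq H$. By (\ref{between}),
\[
\frac{q^\beta_j}{p_j}\geq\left(1+\frac{z-1}{s_j}\right)^2\geq1 .
\]
In the second condition, keep only the term of $\beta$ in $R(Y^j)$. Apply Lemma~\ref{adding} to $P_p(I,Y^j)$ and to every term of $P_\beta(Y^j)=\sum_JP_\beta(J,Y^j)$. Since $1-p_j\geq1-q_j^\beta$, the result is
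\[
P_p(I,Y)\geq\frac{3^{-m}P_\beta(Y)}{ML\,u(s,\beta)\,u(\beta,s)}\left(\frac{q_j^\beta}{p_j}\right)^{k_j}.
\]
By (\ref{bernoulli}), the equality $2H/M=8m$ and the maximality of $z$,
\[
\left(\frac{q_j^\beta}{p_j}\right)^{k_j}
\geq\left(1+\frac{z-1}{s_j}\right)^{2s_j/M}
\geq\left(1+\frac{z-1}{H}\right)^{8m}
\geq\left(\frac{1+z}{H}\right)^{8m}
\geq\frac{u(\beta,s)^4}{H^{8m}} .
\]
This proves (\ref{advantage}).

\medskip\noindent{\em Counting.}
Maximizing (\ref{advantage}) over $\beta$ and using the third condition,
\[
\score(I,Y)\geq\frac{P_s(I,Y)}{N_s(Y)}\geq\frac1{M^2L\,(3e^8H^8)^m} .
\]
By Lemma~\ref{total}, the number of models with at least this score is at most
\[
M^2L\bigl(3e^8H^8(H+3)\bigr)^m\leq L\,(6e^8H^{11})^m\leq L\,H^{14m}\leq KL ,
\]
where $M\leq H$ and $6e^8\leq32^3\leq H^3$ have been used.
\end{proof}

The models with $\rank_*\leq KL$ are at most $KL$, and returning them is a blind operator. In terms of information, unknown reliability costs $O(m\log(2m/\eta))$ bits. The sources are not required to determine the true model: $L$ may be exponential in the number of variables.

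\section{Completely right sources}

More can be said when known reliability identifies the true model. Let
\[
\eps=\Pr\nolimits_p[\rank_p(I,Y)>1]
\]
be the error of the best informed operator that returns one model. When $\eps$ is small, the factor $K$ reduces to $2^m$, and this number has a concrete meaning.

Let $T(J)$ be the set of sources whose formulae are all true in $J$.

\begin{definition}
A model $J$ of level $\alpha$ beats a model $J'$ of level $\beta$ if
\[
\frac{\Pmax(J,Y)}{u(\beta,\alpha)}>\frac{\Pmax(J',Y)}{u(\alpha,\beta)} .
\]
A model $J$ is a winner if it beats every other model $J'$ with $T(J')\supseteq T(J)$.
\end{definition}

This is the comparison of the introduction with a small correction: each model is discounted on the sources it trusts more than the other model does. The definition is blind and has no parameters. Two models cannot beat each other. Therefore, each set of sources is $T(J)$ for at most one winner $J$, and the winners are at most $2^m$.

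The true model is proved to be very likely a winner. Its competitors are of two kinds:

\begin{itemize}
\item those that do not consider the sources much less reliable than they are; informed merging would still work under their profiles, and they are charged to its error;
\item all others; a few added mistakes would give them an advantage so large as to be improbable.
\end{itemize}

The first lemma shows that a rare event stays rare under a nearby profile.

\begin{lemma}
\label{nearby}
Let $\Lambda\geq1$, and let $p$ and $q$ be profiles with $q_i\leq e^\Lambda p_i$ for all $i$. For every event $A$,
\[
\Pr\nolimits_q[A]\leq\Pr\nolimits_p[A]^{1/(2\Lambda)}\exp\Bigl(22\sum_in_i(\sqrt{q_i}-\sqrt{p_i})^2\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\theta=1/\Lambda$. For $0\leq x\leq e^\Lambda$,
\[
x^{1+\theta}\leq1+(1+\theta)(x-1)+11(\sqrt x-1)^2 .
\]
For $x\leq4$ this follows from $x^\theta\leq1+\theta(x-1)$ and $(x-1)^2\leq9(\sqrt x-1)^2$. For $x>4$ it follows from $x^{1+\theta}\leq ex\leq4e(\sqrt x-1)^2$.

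Sources with $p_i=0$ have $q_i=0$ and can be ignored. For any other source, the likelihood ratio of a single answer takes the values $q_i/p_i$ and $(1-q_i)/(1-p_i)$. Both are at most $e^\Lambda$, and the mean under $p$ is $1$. Its moment of order $1+\theta$ is therefore at most
\[
1+11\Bigl((\sqrt{q_i}-\sqrt{p_i})^2+(\sqrt{1-q_i}-\sqrt{1-p_i})^2\Bigr)\leq1+22(\sqrt{q_i}-\sqrt{p_i})^2 .
\]
By independence, the same moment $Q$ of $P_q/P_p$ is at most the exponential in the statement. H\"older's inequality gives $\Pr_q[A]\leq\Pr_p[A]^{\theta/(1+\theta)}Q^{1/(1+\theta)}$, and $\theta/(1+\theta)\geq\theta/2$.
\end{proof}

For the rest of the section $p$ is fixed. Let $\err(q)=\Pr_q[\rank_p(I,Y)>1]$ be the error of the operator tuned on $p$ when the actual profile is $q$. In particular, $\err(p)=\eps$.

Let $\alpha\leq\gamma$ be two levels, compared element by element. {\em Degrading} from $\alpha$ to $\gamma$ is negating each true formula of each source $i$ independently with probability $(q_i^\gamma-q_i^\alpha)/(1-q_i^\alpha)$. It turns the distribution $\Pr_\alpha$ into $\Pr_\gamma$. If $\gamma_i=0$ whenever $p_i=0$, Lemma~\ref{adding} gives
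\begin{equation}
\label{monotone}
\err(\alpha)\leq\err(\gamma).
\end{equation}

\begin{lemma}
\label{charge}
Let $q$ and $q'$ be profiles and $\tau>0$. Under $\Pr_q$, the probability that $\rank_p(I,Y)=1$ and that $P_{q'}(J,Y)\geq\tau P_q(I,Y)$ for some $J\neq I$ is at most $\err(q')/\tau$.
\end{lemma}

\begin{proof}
For each $Y$ only one model $I$ has rank $1$. If this pair is in the event, its probability $P_q(I,Y)$ is at most $\tau^{-1}\sum_{J\neq I}P_{q'}(J,Y)$. The sum of these bounds over all $Y$ is $\err(q')/\tau$.
\end{proof}

Let $s$ be the level of $p$ and $\sigma_i=\sqrt{n_ip_i}$. Let $\delta\in(0,1/2]$ be a lower bound on the nonzero elements of $p$. Given $t\geq m$, let $\Lambda=\min(8t,2\ln(1/\delta))$, which is at least $1$. A level $\alpha$ is {\em typical} if $\|\alpha-s\|^2\leq4t$ and if $\alpha_i=0$ whenever $\sigma_i^2<e^{-t}$. The norm is Euclidean.

\begin{lemma}
\label{typical}
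There is an absolute constant $C_1$ such that, for every $t\geq m$ and every typical level $\alpha$,
\[
\Pr\nolimits_\alpha[I\mbox{ has level }\alpha\mbox{ and is not a winner}]\leq C_1^me^{-t}+e^{C_1t}\eps^{1/(2\Lambda)} .
\]
\end{lemma}

\begin{proof}
Let $\zeta=e^{6400t}\eps^{1/(2\Lambda)}$. The first step is to prove that, for every level $\gamma$,
\begin{equation}
\label{zeta}
\err(\gamma)\leq\zeta\qquad\mbox{if }\|\gamma-\alpha\|\leq14\sqrt t\mbox{ and }\gamma_i=0\mbox{ whenever }\alpha_i=0 .
\end{equation}
Such a level has $\|\gamma-\sigma\|\leq14\sqrt t+2\sqrt t+\sqrt m\leq17\sqrt t$. Truncating $\gamma_i$ to $\sqrt{n_i/2}$ does not move it away from $\sigma_i$. Therefore, $\sum_in_i(\sqrt{q^\gamma_i}-\sqrt{p_i})^2\leq289t$. If $\gamma_i>0$ then $\sigma_i\geq e^{-t/2}$, and $q_i^\gamma/p_i\leq(1+17\sqrt t\,e^{t/2})^2\leq e^{8t}$. This ratio is also at most $1/\delta$. Lemma~\ref{nearby} gives (\ref{zeta}).

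Let $I$ have level $\alpha$ and not be a winner. It fails to beat some $J\neq I$ whose level $\beta$ is zero wherever $\alpha$ is. Only such levels $\beta$ are considered from now on. By Lemma~\ref{rounding},
\begin{equation}
\label{competitor}
P_\beta(J,Y)\geq e^{-8m}\,\frac{u(\alpha,\beta)}{u(\beta,\alpha)}\,\Pmax(I,Y).
\end{equation}
Let $z_i=\max(\beta_i-\alpha_i,0)$, so that $u(\beta,\alpha)=\prod_i(1+z_i)^2$. The level $\beta$ is {\em near} if $\sum_i\lfloor z_i/3\rfloor^2<16t$, and {\em far} otherwise.

\medskip\noindent{\em Near levels.}
In this case $\|z\|\leq12\sqrt t+2\sqrt m\leq14\sqrt t$. By (\ref{monotone}) and (\ref{zeta}), $\err(\beta)\leq\err(\alpha+z)\leq\zeta$. Since the $z_i$ are nonnegative integers, $u(\beta,\alpha)^2\leq e^{4\|z\|^2}\leq e^{784t}$. Inequality (\ref{competitor}) remains true with $P_\alpha(I,Y)$ in place of $\Pmax(I,Y)$. By Lemma~\ref{charge} and (\ref{summable}), the probability that it holds for some near level is at most
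\begin{equation}
\label{near}
\err(\alpha)+\sum_{\beta\ \mathrm{near}}e^{8m}\,\frac{u(\beta,\alpha)}{u(\alpha,\beta)}\,\zeta
\leq\bigl(1+(3e^8)^me^{784t}\bigr)\,\zeta .
\end{equation}

\medskip\noindent{\em Far levels.}
Each far level $\beta$ is assigned an integer vector $v=v(\beta)$ such that
\[
\min(4,\lfloor z_i/3\rfloor)\leq v_i\leq\lfloor z_i/3\rfloor,
\qquad 16t\leq\|v\|^2\leq25t .
\]
To find it, start from the lower bounds, where $\|v\|^2\leq16m\leq16t$. Increase one element at a time, within the upper bounds, until $\|v\|^2\geq16t$. This happens because $\beta$ is far, and each step increases the norm by at most $1\leq\sqrt t$. The number of vectors so assigned is at most $\sum_{v\geq0}e^{25t-\|v\|^2}\leq2^me^{25t}$.

Fix one of these vectors $v$, and let $\gamma=\alpha+v$. Let $F_v$ be the event that $I$ has level $\alpha$ and (\ref{competitor}) holds for some $J\neq I$ and some far $\beta$ with $v(\beta)=v$. Degrade $Y$ from $\alpha$ to $\gamma$, obtaining $Y'$. Let $k_i$ be the number of formulae of source $i$ that are negated.

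If $v_i=0$ then $k_i=0$. If $v_i>0$ then $\gamma_i\leq\beta_i-1<\sqrt{n_i/2}$. In this case $n_iq^\alpha_i=\alpha_i^2$ and $n_iq_i^\gamma=\gamma_i^2$, and $F_v$ implies $d_i(I)\leq\alpha_i^2$. Given $(I,Y)\in F_v$, the number $k_i$ is therefore binomial with mean at least $\gamma_i^2-\alpha_i^2\geq v_i\gamma_i$. A binomial variable is at least the integer part of its mean with probability at least $1/2$~\cite{kaas-buhr-80}. Given $(I,Y)\in F_v$, the inequalities $k_i\geq v_i\gamma_i$ thus all hold with probability at least $2^{-m}$.

Assume that they do. If $v_i>0$ then $\beta_i-1-\gamma_i=z_i-1-v_i\geq z_i/3$. By (\ref{between}) and (\ref{bernoulli}),
\[
\left(\frac{q_i^\beta}{q_i^\gamma}\right)^{k_i}
\geq\left(1+\frac{z_i}{3\gamma_i}\right)^{2v_i\gamma_i}
\geq\left(1+\frac{z_i}{3v_i}\right)^{2v_i^2}
\geq2^{v_i^2}\left(1+\frac{z_i}3\right)^{v_i}
\geq2^{v_i^2}\left(\frac{1+z_i}{12}\right)^4 .
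\]
The third inequality uses $1+z_i/(3v_i)\geq2$ for one half of the exponent and (\ref{bernoulli}) for the other. The fourth holds because either $z_i\leq11$ or $v_i\geq4$. If $v_i=0$ then $z_i\leq2$, and the last expression is at most $1$. Multiplying over the sources,
\[
\prod_{i\,:\,v_i>0}(q_i^\beta/q_i^\gamma)^{k_i}\geq2^{16t}\,12^{-4m}\,u(\beta,\alpha)^2 .
\]
Let $C_0=12^4e^8$. Inequality (\ref{competitor}), the inequality $\Pmax(I,Y)\geq P_\gamma(I,Y)$ and Lemma~\ref{adding} give
\[
P_\beta(J,Y')\geq C_0^{-m}\,2^{16t}\,u(\alpha,\beta)\,u(\beta,\alpha)\,P_\gamma(I,Y').
\]
The pair $(I,Y')$ is distributed according to $\Pr_\gamma$. By Lemma~\ref{charge} with $\err(\beta)\leq1$,
\[
2^{-m}\Pr\nolimits_\alpha[F_v]\leq\err(\gamma)+C_0^m\,2^{-16t}\sum_{\beta\,:\,v(\beta)=v}\frac1{u(\alpha,\beta)\,u(\beta,\alpha)} .
\]
By (\ref{zeta}), $\err(\gamma)\leq\zeta$. Summing over $v$ and using (\ref{summable}), the far levels contribute at most
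\begin{equation}
\label{far}
4^me^{25t}\zeta+(6C_0)^m\,2^{-16t}.
\end{equation}
Since $m\leq t$, the sum of (\ref{near}) and (\ref{far}) is bounded as stated.
\end{proof}

\begin{theorem}
\label{winner}
There are absolute constants $C,c>0$ such that, for every instance with $m$ sources and every profile $p$,
\[
\Pr\nolimits_p[I\mbox{ is not a winner}]\leq C^m\exp\bigl(-c\sqrt{\ln(1/\eps)}\bigr).
\]
If every $p_i$ is either zero or at least $\delta\in(0,1/2]$, this probability is also at most $C^m\eps^{c/\ln(1/\delta)}$. If $\eps=0$, it is zero.
\end{theorem}

\begin{proof}
Let $t\geq m$. Let $I$ have level $\alpha$, and $x_i=\min(d_i(I)/n_i,1/2)$. Then
\[
P_p(I,Y)\leq\Pmax(I,Y)\exp\Bigl(-\sum_in_i\KL(x_i,p_i)\Bigr).
\]
Indeed, the factors of source $i$ on the two sides are equal if $d_i(I)\leq n_i/2$. Beyond $n_i/2$ the left one does not increase and the right one is constant. By (\ref{divergence}), $n_i\KL(x_i,p_i)\geq(\sqrt{n_ix_i}-\sigma_i)^2\geq(\alpha_i-s_i)^2/2-1$. With Lemma~\ref{rounding}, this gives
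\begin{equation}
\label{transfer}
P_p(I,Y)\leq e^{9m}\,e^{-\|\alpha-s\|^2/2}\,P_\alpha(I,Y).
\end{equation}

The sum of $e^{-\|\alpha-s\|^2/4}$ over all levels is at most $4^m$. By (\ref{transfer}), the levels with $\|\alpha-s\|^2>4t$ have total probability at most $(4e^9)^me^{-t}$. The probability that some source with $\sigma_i^2<e^{-t}$ makes a mistake is at most $me^{-t}$. In all other cases the level of $I$ is typical. By (\ref{transfer}), these cases contribute at most $(4e^9)^m$ times the bound of Lemma~\ref{typical}. Altogether, for some absolute constant $C_2\geq e$,
\[
\Pr\nolimits_p[I\mbox{ is not a winner}]\leq C_2^me^{-t}+e^{C_2t}\eps^{1/(2\Lambda)} .
\]
If $\eps=0$, let $t$ tend to infinity. Otherwise, take either
\[
t=\sqrt{\frac{\ln(1/\eps)}{16(C_2+1)}}
\qquad\mbox{or}\qquad
t=\frac{\ln(1/\eps)}{4(C_2+1)\ln(1/\delta)} .
\]
The second term is then at most $e^{-t}$, by $\Lambda\leq8t$ in the first case and by $\Lambda\leq2\ln(1/\delta)$ in the second. The probability is at most $(C_2^m+1)e^{-t}$. This also holds if the chosen $t$ is less than $m$, since the bound then exceeds $1$.
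\end{proof}

If every source makes a mistake, then $T(I)=\emptyset$, and being a winner means beating all other models. At most one model does that.

\begin{corollary}
\label{single}
The true model beats all other models with probability at least
\[
1-C^m\exp\bigl(-c\sqrt{\ln(1/\eps)}\bigr)-\sum_i(1-p_i)^{n_i}.
\]
In particular, along every sequence of instances and profiles with $m$ fixed, $\eps\to0$ and $n_ip_i\to\infty$ for all $i$, a blind operator returns exactly the true model with probability tending to one.
\end{corollary}

\section{Lower bounds}

Sources that may be completely right are a real obstacle. They force exponentially many models even when the prior is uniform and informed merging never fails.

\begin{theorem}
\label{lower-uniform}
Let $N=\binom m{\lceil m/2\rceil}$ and $\xi>0$. Some instance with $m$ sources and uniform prior has $N$ profiles with $\eps=0$ such that every blind operator returning at most $L$ models includes the true one with probability at most $L/N+\xi$ under one of these profiles.
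\end{theorem}

\begin{proof}
The instance is a Reed--Solomon code. Let $k=\lceil m/2\rceil$, and let $a_1,\ldots,a_m$ be distinct elements of a field of size $2^r$. The models are the polynomials of degree less than $k$, encoded by the bits of their coefficients. The questions of source $i$ are the $r$ bits of the value at $a_i$.

For each set $T$ of $k$ sources, let $p^T$ be $0$ on $T$ and $1/2$ elsewhere. Under $p^T$ the true model is the polynomial $I_T(Y)$ that interpolates the answers of $T$; hence $\eps=0$. Under each of these profiles $Y$ is uniform. For $T\neq T'$, the probability that $I_T(Y)=I_{T'}(Y)$ is at most $2^{-r}$. The expected number of sets $T$ such that $I_T(Y)$ is returned is therefore at most $L+N^32^{-r}$. For some $T$, the probability of success is at most $L/N+N^22^{-r}$. A sufficiently large $r$ proves the claim.
\end{proof}

As a result, no blind ordering satisfies Theorem~\ref{price} with a factor less than $(1-\eta)N$, and $N\geq2^m/(m+1)$. For fixed $\eta$, the price of unknown reliability is between $m-O(\log m)$ and $O(m\log m)$ bits.

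With arbitrary priors, the number $2^m$ is exact for every guarantee of the kind of Theorem~\ref{winner}.

\begin{theorem}
\label{lower-prior}
Let $g\geq0$ be nondecreasing, with $g(x)\to0$ as $x\to0$. For every $m$ there is an instance with $m$ sources on which every blind operator that misses the true model with probability at most $g(\eps)$ under all profiles returns $2^m$ models for some $Y$.
\end{theorem}

\begin{proof}
The variables are $x_1,\ldots,x_m$, and $\mu$ is true. The questions of source $i$ are $x_i\wedge x_j$ for $j=1,\ldots,m$. For each set $S$ of sources, $J_S$ is the model where $x_j$ is false exactly for $j\in S$. Its prior is proportional to $b_{|S|}$, where $1=b_0>b_1>\cdots>b_m>b_{m+1}=0$ are chosen in turn so that $g(2^mb_{k+1})<b_k2^{-m-m^2}$.

For an arbitrary set $T$ of sources, let $p^T$ be $0$ on $T$ and $1/2$ elsewhere. If $x_i$ is true for some $i\in T$, source $i$ reveals the whole model. Otherwise all sources in $T$ negate all their questions, and an informed operator may return $J_T$. It fails only if the true model is $J_S$ with $S$ a proper superset of $T$. Therefore, $\eps\leq2^mb_{|T|+1}$.

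Let $Y_0$ be the input where all questions are negated. Then $P_{p^T}(J_T,Y_0)\geq b_{|T|}2^{-m-m^2}>g(\eps)$. The blind operator must return $J_T$ on $Y_0$, and this holds for every $T$.
\end{proof}

Finally, neither dependence on $\eps$ in Theorem~\ref{winner} can be improved, apart from the constants.

\begin{theorem}
\label{lower-rate}
Let $0<\delta\leq1/16$ and $n\geq\log_2(1/\delta)$. Two sources are each asked $n$ times the only variable $x$, whose two values are equally likely. Consider a blind operator that returns at most one model $J$ for each value of $T(J)$. Under one of the profiles $[\delta,1/2]$ and $[1/2,\delta]$, it misses the true model with probability at least $\eps^{9/\ln(1/\delta)}$. If $\delta=2^{-n}$, this probability is at least $\exp(-5\sqrt{\ln(1/\eps)})$.
\end{theorem}

\begin{proof}
Following the majority of the answers of the better source shows that $\eps\leq2^n\delta^{n/2}\leq\delta^{n/4}$ under both profiles.

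Let the first source answer $x$ on all questions but its first, and the second answer $\neg x$ on all questions but its first. Both models have $T(J)=\emptyset$, so one is not returned. By symmetry, let it be the one where $x$ is true. Under $[\delta,1/2]$, this model and this input have probability $\frac12\delta(1-\delta)^{n-1}2^{-n}\geq\delta4^{-n}\geq8^{-n}$.

The first claim follows from $n\leq4\ln(1/\eps)/\ln(1/\delta)$. For $\delta=2^{-n}$, this inequality is $n^2\leq4\ln(1/\eps)/\ln2$, which gives the second.
\end{proof}

\section{Sets of weights}

The blind operators above adapt their weights to the answers. The operators of~\cite{libe-21} use a set of weight vectors chosen beforehand: one vector for equal reliability, $m$ vectors when one source is completely right, all of $W_\exists$ for unknown reliability. A bounded set may miss the true model, even if it is tailored to the instance. The whole set may keep arbitrarily many wrong ones.

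\begin{theorem}
\label{weights}
For every $k\geq1$ and $\xi>0$ there are an instance with two sources and uniform prior, and $k+1$ profiles in $(0,1/2)^2$, such that:
\begin{enumerate}
\item under each profile, the true model beats all other models with probability at least $1-\xi$;
\item under each profile, merging with $W_\exists$ returns more than $k$ models with probability at least $1-\xi$;
\item for every set of $k$ weight vectors, under one of the profiles merging with this set includes the true model with probability at most $\xi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Weight vectors are scaled to have sum $1$. Let $h$ be the binary entropy in bits, and $G(x)=h(\min(x_1,1/2))+h(\min(x_2,1/2))$ for $x\in[0,1]^2$. This function is concave, and strictly so on $(0,1/2)^2$. The profiles are distinct points $p^0,\ldots,p^k$ of $(0,1/2)^2$ with $G(p^j)=1$.

For a small $\tau>0$, the points $x^{jl}=(p^j+p^l)/2-[\tau,\tau]$ with $j\neq l$ are in $(0,1/2)^2$ and have $G>1$. Let $W^l$ be the scaled gradient of $G$ at $p^l$, and
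\[
Z_l(a)=\{x\in[0,1]^2\mid G(x)\geq1-a,\ W^l\cdot x\leq W^l\cdot p^l+a\}.
\]
Concavity, which is strict around $p^l$, gives $Z_l(0)=\{p^l\}$. By compactness, the sets $Z_l(a)$ are disjoint for a small $a>0$. It is chosen so that the points $y^l=p^l+[a,a]$ are in $(0,1/2)^2$. Finally, let $\kappa>0$ be such that $G\geq1+2\kappa$ on all points $x^{jl}$ and $y^l$.

The instance is obtained by Shannon's random coding. It has $\lceil(1-\kappa)n\rceil$ variables, and $\mu$ is true. Each source has $n$ questions, which are independent uniformly random Boolean functions. Given the true model and which questions are negated, the distances of the other models are independent binomials of parameters $n$ and $1/2$. Under each $p^j$, the following hold with probability tending to one as $n$ grows:
\begin{itemize}
\item[(a)] $d(I)/n$ differs from $p^j$ by less than $\tau$ in each element, and $1-a\leq G(d(I)/n)<1+\kappa/2$; this is the law of large numbers;
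\item[(b)] every other model $J$ has $G(d(J)/n)\geq1+\kappa/2$; indeed, each violates this with probability at most $(n+1)^22^{-(1-\kappa/2)n}$;
\item[(c)] for each point $x$ among the $x^{j'l}$ and the $y^l$, some model $J$ has $d(J)/n\leq x$; indeed, each $J\neq I$ does so independently with probability at least $2^{-(1-2\kappa)n-o(n)}$.
\end{itemize}
By averaging, the questions can be fixed for each $n$ so that the probability of (a)--(c) still tends to one under all $k+1$ profiles.

By (a) and (b), minimizing $G(d(J)/n)$ finds the true model. Hence $\eps\to0$, and Corollary~\ref{single} gives the first claim.

By (a), (b), and (c) for $y^l$, a model $J$ that is minimal for $W^l$ has $d(J)/n\in Z_l(a)$. This gives $k+1$ distinct models. The weights that make a model minimal are the solutions of homogeneous linear inequalities with integer coefficients; if a positive solution exists, a positive integer one does. This proves the second claim.

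For each of $k$ given vectors $W$, let $l(W)$ be an index that minimizes $W\cdot p^l$. Some index $j$ differs from all these. Under $p^j$, by (a) and (c), for each given $W$ some model $J$ satisfies
\[
W\cdot d(J)/n\leq W\cdot x^{j\,l(W)}\leq W\cdot p^j-\tau<W\cdot d(I)/n .
\]
The true model is minimal for none of the $k$ vectors, which is the third claim.
\end{proof}

\section{Conclusions}

When mistakes are independent, most of the information about reliability that matters to merging is already in the formulae. What is missing amounts to a number of bits that depends on the number of sources and on the accepted loss of probability, but not on how much the sources say or on what they talk about.

The two scenarios of~\cite{libe-21} turn out to have different roles. If known reliability identifies the true model, the infinitely many weight vectors of $W_\exists$ need not be kept as alternatives: the answers decide among them. The possibility that some sources are completely right is the one that cannot be eliminated. By Theorem~\ref{winner} it is the only one.

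The results have limits. They count models, and do not claim that each single consequence of informed merging is preserved. They do not cover correlated mistakes, or sources that provide a single arbitrary formula evaluated by the Hamming distance. The constants are large and have not been optimized, and the operators are not claimed to be efficiently computable.

Three questions remain open. The first is whether the price in Theorem~\ref{price} is $O(m)$ bits for fixed $\eta$. The second is the exact number of models needed in Theorem~\ref{winner} for uniform priors, which lies between $\binom m{\lceil m/2\rceil}$ and $2^m$. The third is whether that theorem holds for the plain comparison of $\Pmax$, without the correction $u$.

\medskip

The closest earlier work comes from three areas.

In belief merging, the problem is due to Liberatore~\cite{libe-21}, who also studied reliability orderings that are coherent with the result they produce~\cite{libe-18}. Everaere, Konieczny and Marquis introduced truth tracking, with a jury theorem for a growing number of reliable sources~\cite{ever-etal-10}, and interpreted merging operators as maximum likelihood estimators for given noise models~\cite{ever-etal-20}. Here the sources may be as few as two, their noise is unknown, and the comparison is with the best operator that knows it.

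In statistics, estimating truth and reliability together goes back to Dawid and Skene~\cite{dawi-sken-79}; the model of mistakes used here is the one-coin version of theirs. Gao, Lu and Zhou~\cite{gao-etal-16} obtain the optimal error exponent when many workers label the same unconstrained items and their reliability can be estimated accurately. Allouche, Lang and Yger~\cite{allo-etal-22} add cardinality constraints, and prove that an alternating maximization of the likelihood converges. Theorems~\ref{price} and~\ref{winner} allow arbitrary constraints and need no common items. They do not assume that the reliability can be estimated.

In information theory, an instance is a code sent over $m$ binary symmetric channels, and a blind operator is a universal list decoder. Universal decoding was started by Goppa~\cite{gopp-75} and extended to wide families of channels and metrics~\cite{fede-lapi-98,merh-12,elka-fede-26}. Maximizing $\Pmax$ is the generalized likelihood ratio test, which Miyamoto and Yang~\cite{miya-yang-25} prove universal for additive channels. The guarantees in these articles are averages over random codes, or hold for suitably selected codes. For such codes they are stronger than Theorem~\ref{winner}, since they preserve the error exponent; Theorem~\ref{lower-rate} shows that this is impossible for arbitrary codes. Comparing the error with a power of the informed error is the competitive minimax criterion of Feder and Merhav~\cite{fede-merh-02}.

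Some ingredients of the proofs are classical. Discretizing a parameter at the scale of the Hellinger distance and selecting by pairwise tests are ideas of Le~Cam~\cite{leca-73} and Birg\'e~\cite{birg-06}. The monotonicity of decoding errors under added noise underlies the threshold results of Tillich and Z\'emor~\cite{till-zemo-00}. Here the added noise serves another purpose: it separates explanations that assume different reliabilities, and this is what removes the dependence on the number of formulae.

\begin{thebibliography}{99}

\bibitem{allo-etal-22}
T.~Allouche, J.~Lang, and F.~Yger.
Multi-winner approval voting goes epistemic.
arXiv:2201.06655, 2022.

\bibitem{birg-06}
L.~Birg\'e.
Model selection via testing: an alternative to (penalized) maximum likelihood estimators.
{\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 42:273--325, 2006.

\bibitem{dawi-sken-79}
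A.~P. Dawid and A.~M. Skene.
Maximum likelihood estimation of observer error-rates using the EM algorithm.
{\em Applied Statistics}, 28:20--28, 1979.

\bibitem{elka-fede-26}
N.~Elkayam and M.~Feder.
Universal decoding via the pairwise error probability.
arXiv:2609.27887, 2026.

\bibitem{ever-etal-10}
P.~Everaere, S.~Konieczny, and P.~Marquis.
The epistemic view of belief merging: can we track the truth?
In {\em Proceedings of ECAI}, 2010.

\bibitem{ever-etal-20}
P.~Everaere, S.~Konieczny, and P.~Marquis.
Belief merging operators as maximum likelihood estimators.
In {\em Proceedings of IJCAI}, pages 1763--1769, 2020.

\bibitem{fede-lapi-98}
M.~Feder and A.~Lapidoth.
Universal decoding for channels with memory.
{\em IEEE Transactions on Information Theory}, 44:1726--1745, 1998.

\bibitem{fede-merh-02}
M.~Feder and N.~Merhav.
Universal composite hypothesis testing: a competitive minimax approach.
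{\em IEEE Transactions on Information Theory}, 48:1504--1517, 2002.

\bibitem{gao-etal-16}
C.~Gao, Y.~Lu, and D.~Zhou.
Exact exponent in optimal rates for crowdsourcing.
arXiv:1605.07696, 2016.

\bibitem{gopp-75}
V.~D. Goppa.
Nonprobabilistic mutual information without memory.
{\em Problems of Control and Information Theory}, 4:97--102, 1975.

\bibitem{kaas-buhr-80}
R.~Kaas and J.~M. Buhrman.
Mean, median and mode in binomial distributions.
{\em Statistica Neerlandica}, 34:13--18, 1980.

\bibitem{koni-etal-04}
S.~Konieczny, J.~Lang, and P.~Marquis.
$\mathrm{DA}^2$ merging operators.
{\em Artificial Intelligence}, 157:49--79, 2004.

\bibitem{leca-73}
L.~Le~Cam.
Convergence of estimates under dimensionality restrictions.
{\em Annals of Statistics}, 1:38--53, 1973.

\bibitem{libe-18}
P.~Liberatore.
Belief integration and source reliability assessment.
{\em Journal of Artificial Intelligence Research}, 63:87--143, 2018.

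\bibitem{libe-21}
P.~Liberatore.
Merging with unknown reliability.
arXiv:2101.02516, 2021.
Journal version: Belief merging in absence of reliability information, {\em Synthese}, 200(4), 2022.

\bibitem{merh-12}
N.~Merhav.
Universal decoding for arbitrary channels relative to a given class of decoding metrics.
arXiv:1210.6764, 2012.

\bibitem{miya-yang-25}
H.~K. Miyamoto and S.~Yang.
Universal decoding over finite-state additive channels via noise guessing.
arXiv:2501.12971, 2025.

\bibitem{nitz-paro-82}
S.~Nitzan and J.~Paroush.
Optimal decision rules in uncertain dichotomous choice situations.
{\em International Economic Review}, 23:289--297, 1982.

\bibitem{riss-84}
J.~Rissanen.
Universal coding, information, prediction, and estimation.
{\em IEEE Transactions on Information Theory}, 30:629--636, 1984.

\bibitem{till-zemo-00}
J.-P. Tillich and G.~Z\'emor.
Discrete isoperimetric inequalities and the probability of a decoding error.
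{\em Combinatorics, Probability and Computing}, 9:465--479, 2000.

\end{thebibliography}

\end{document}
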